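# A short proof of the local convergence of simultaneous min-max algorithms to differential equilibria on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main results of Zhang (2025): the local linear convergence of $\tau$-GDA and Asymptotic $\tau$-SGA to a differential Stackelberg equilibrium on a Riemannian manifold, with explicit learning rates and convergence rates. Two inner products and one Cauchy–Schwarz inequality show that each eigenvalue of the linearized dynamics solves a real quadratic equation with controlled coefficients. Stability follows from the signs of the coefficients, and the convergence rate from their sizes. The proof is self-contained, recovers every constant, and needs only a weaker, one-sided condition on the learning rate ratio $\tau$.

## 1 Introduction

Consider the zero-sum game
$$\min_{x\in\mathcal M_1}\max_{y\in\mathcal M_2} f(x,y)$$
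on two Riemannian manifolds. When $f$ is neither convex in $x$ nor concave in $y$, a natural local solution is a differential Stackelberg equilibrium (DSE) (Fiez et al., 2020). Gradient descent-ascent can be repelled by a DSE unless the learning rate of $y$ exceeds that of $x$ by a large enough ratio $\tau$. In Euclidean space, Jin et al. (2020) studied the limit $\tau\to\infty$, and Fiez & Ratliff (2021) constructed a finite threshold. Li et al. (2022) bounded the threshold by a condition number and obtained a rate. Zhang (2025) refined these bounds and carried them to manifolds, both for gradient descent-ascent ($\tau$-GDA) and for an asymptotic form of the symplectic gradient adjustment ($\tau$-SGA) of Balduzzi et al. (2018).

The difficulty is to locate the eigenvalues of a non-symmetric block matrix with an indefinite diagonal block. Zhang (2025, Appendix K), following Li et al. (2022), factors its characteristic determinant through a Schur complement that depends on the eigenvalue. Regions of the complex plane are then excluded one at a time, by finding a definite combination of the real and imaginary parts of that complement. Stability takes three such cases. The rate takes a further four-part lemma, followed by a two-case estimate.

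We replace the three cases and the four-part lemma by one statement. Each eigenvalue $\lambda$ satisfies
$$(\lambda-s)(a-\lambda)=k\lambda ,$$
where $a$ and $s$ are Rayleigh quotients of positive definite matrices supplied by the definition of a DSE, and $k\ge0$ is bounded by Cauchy–Schwarz. This is the characteristic equation of a game with one variable per player, so the rest of the proof is scalar.

Reducing a block eigenvalue problem to a quadratic is an established idea. It underlies the quadratic numerical range (Langer et al., 2001) and analyses of Uzawa methods (Bai & Wang, 2008). Chasnov et al. (2020) and Fiez & Ratliff (2021) use the quadratic numerical range to show that a differential Nash equilibrium (DNE) is stable. At a DSE, however, those quadratics can have a negative constant term, so they do not rule out unstable real eigenvalues. We first measure $y$ from the linearized best response to $x$, as is usual in singular perturbation theory (Kokotović et al., 1986). We then use a weighted inner product, which makes the constant term $as>0$. To our knowledge, this form of the reduction is new. Table 1 compares the approaches.

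**Table 1:** Related stability analyses.

| Reference | Result | Method |
|---|---|---|
| Seung (2019) | GDA flow: bounded trajectories approach steady states | Energy function |
| Chasnov et al. (2020) | GDA: stability of DNE | Quadratic numerical range |
| Fiez & Ratliff (2021) | GDA: finite threshold at DSE | Guard maps |
| Li et al. (2022) | GDA: explicit threshold and rate at DSE | Eigenvalue-dependent Schur complement |
| Zhang (2025) | The same on manifolds, also for Asymptotic SGA | Eigenvalue-dependent Schur complement |
| This work | The convergence theorems of Zhang (2025) | One real quadratic |

Section 2 recalls the equilibria. Section 3 states the theorems, numbered as in Zhang (2025), and the appendices contain the complete proofs. The contributions are:

- A scalar equation for the eigenvalues (Proposition B.1), which yields both the threshold and the rate for both algorithms.
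- A proof of the two main theorems, Theorems 3.2 and 3.4, with their original constants and a weaker hypothesis on $\tau$. The stability of a DNE for every $\tau>0$ becomes a special case.

## 2 Differential equilibria on Riemannian manifolds

The manifolds are smooth and finite-dimensional, and $f\in C^2$. We write
$$\delta=\operatorname{grad}_xf,\qquad \eta=\operatorname{grad}_yf,\qquad \tilde B=D_y\operatorname{grad}_xf:\ T_y\mathcal M_2\to T_x\mathcal M_1 .$$
At a critical point $p^*=(x^*,y^*)$, where $\delta$ and $\eta$ vanish, set
$$A=-\operatorname{Hess}_yf(p^*),\qquad B=\tilde B(p^*),\qquad C=\operatorname{Hess}_xf(p^*).$$
In orthonormal bases these are real matrices, and $A$ and $C$ are symmetric. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\rho(\cdot)$ for the spectral radius and $u^{\mathsf H}$ for the conjugate transpose.

### 2.1 Differential Stackelberg equilibrium (DSE)

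**Definition 2.1.** A critical point is a DSE if $A\succ0$ and $S:=C+BA^{-1}B^\top\succ0$.

### 2.2 Differential Nash equilibrium (DNE)

**Definition 2.2.** A critical point is a DNE if $A\succ0$ and $C\succ0$.

Since $S\succeq C$, every DNE is a DSE.

## 3 Simultaneous min-max algorithms

### 3.1 Local convergence to a fixed point

Let $\mathcal R_1,\mathcal R_2$ be retractions. That is, $\mathcal R_i:T\mathcal M_i\to\mathcal M_i$ is smooth, with $\mathcal R_{i,q}(0)=q$ and $D\mathcal R_{i,q}(0)=I$ at every $q\in\mathcal M_i$. Given tangent directions $\xi_1,\xi_2$, a simultaneous algorithm iterates
$$\mathbf T(x,y)=\big(\mathcal R_{1,x}(\xi_1(x,y)),\ \mathcal R_{2,y}(\xi_2(x,y))\big).$$
Let $d(t)$ be the Riemannian distance from the $t$-th iterate to a fixed point $p^*$.

**Definition 3.1.** $\mathbf T$ is *locally convergent to $p^*$ with rate* $\rho\in[0,1)$ if, for each $\epsilon\in(0,1-\rho)$, there are a set $U$ and a constant $K$ such that:

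- $\mathbf T(U)\subset U$, and $U$ contains a geodesically convex open neighborhood of $p^*$ homeomorphic to a ball;
- every orbit starting in $U$ satisfies $d(t)\le K(\rho+\epsilon)^{t+1}d(0)$ for all $t\ge0$.

**Theorem 3.1 (Ostrowski).** *Suppose that $\mathbf T$ is differentiable at a fixed point $p^*$, with derivative $J$, and that $\rho(J)<1$. Then $\mathbf T$ is locally convergent to $p^*$ with rate $\rho(J)$.*

This is classical (Ortega & Rheinboldt, 1970, Section 10.1.3). Appendix A gives the usual argument in normal coordinates.

### 3.2 Gradient descent-ascent ($\tau$-GDA)

For $\gamma,\tau>0$, the $\tau$-GDA algorithm takes $\xi_1=-\gamma\delta$ and $\xi_2=\gamma\tau\eta$. Its derivative at a critical point is $I+\gamma M_0$ (Appendix B.1), where
$$M_0=\begin{pmatrix}-C&-B\\ \tau B^\top&-\tau A\end{pmatrix}.$$
A matrix $M$ is *Hurwitz* if all its eigenvalues have negative real part. In that case put
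$$\gamma^\bullet(M)=\min_{\lambda\in\operatorname{spec}(-M)}\frac{2\operatorname{Re}\lambda}{|\lambda|^2}>0 .$$
Let $L_0=\max(\|A\|,\|B\|,\|C\|)$ and $\mu_0=\min(L_0,\lambda_{\min}(S))$.

**Theorem 3.2.** *Let $p^*$ be a DSE of $f\in C^2$.*

1. *Suppose that $\tau\lambda_{\min}(A)+\lambda_{\min}(C)>0$, which holds in particular when $\tau>\|C\|/\lambda_{\min}(A)$. Then $M_0$ is Hurwitz, and for $0<\gamma<\gamma^\bullet(M_0)$, $\tau$-GDA is locally convergent to $p^*$ with rate $\rho(I+\gamma M_0)$.*
2. *For $\tau\ge 2L_0/\lambda_{\min}(A)$ and $\gamma=1/(4\tau L_0)$, it is locally convergent with rate at most $1-\mu_0/(16\tau L_0)$.*

This is the case $\theta=0$ of Theorem 3.4 below. After rescaling $y$, the one-sided hypothesis is a pointwise form of the relative convexity condition that Seung (2019) used for the continuous-time flow. The same quantity bounds the real parts of the non-real eigenvalues in Chasnov et al. (2020, Theorem 1).

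At a DNE the hypothesis always holds. The Euclidean form of the resulting statement is due to Jin et al. (2020) and G. Zhang et al. (2022).

**Theorem 3.3.** *Let $p^*$ be a DNE of $f\in C^2$, and put $\bar\mu=\min(\lambda_{\min}(A),\lambda_{\min}(C))$. The conclusion of Theorem 3.2(1) holds for every $\tau>0$. For $\tau=1$ and $\gamma=\bar\mu/(2L_0^2)$, the rate is at most $1-\bar\mu^2/(4L_0^2)$.*

See Appendix C for the proof.

### 3.3 Symplectic gradient adjustment (Asymptotic $\tau$-SGA)

Asymptotic $\tau$-SGA has a further parameter $\theta\ge0$ and takes
$$\xi_1=-\gamma\big(\delta+\theta\tilde B[\eta]\big),\qquad \xi_2=\gamma\tau\eta. \tag{1}$$
In Zhang (2025) this corresponds to the adjustment weight $\mu=2\theta/(\tau(\tau+1))$. The derivative at a critical point is $I+\gamma M_\theta$, where
$$M_\theta=\begin{pmatrix}-C_\theta&-B(I-\theta A)\\ \tau B^\top&-\tau A\end{pmatrix},\qquad C_\theta=C+\theta BB^\top. \tag{2}$$
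Let $L_\theta=\max(\|A\|,\|B\|,\|C_\theta\|)$ and $\mu_\theta=\min(L_\theta,\lambda_{\min}(S))$. Our subscripts $0$ and $\theta$ are the subscripts $g$ and $s$ of Zhang (2025).

**Theorem 3.4.** *Let $p^*$ be a DSE of $f\in C^2$, let $\tau>0$, and let $0\le\theta\le1/\lambda_{\max}(A)$.*

1. *Suppose that*
$$\tau\lambda_{\min}(A)+\lambda_{\min}(C_\theta)>0. \tag{3}$$
*Then $M_\theta$ is Hurwitz, and for $0<\gamma<\gamma^\bullet(M_\theta)$, Asymptotic $\tau$-SGA is locally convergent to $p^*$ with rate $\rho(I+\gamma M_\theta)$.*
2. *For $\tau\ge 2L_\theta/\lambda_{\min}(A)$ and $\gamma=1/(4\tau L_\theta)$, it is locally convergent with rate at most $1-\mu_\theta/(16\tau L_\theta)$.*

See Appendix B for the proof. The original hypothesis is $\tau\lambda_{\min}(A)>\min(\|C\|,\|C_\theta\|)$. It implies (3), because $C_\theta\succeq C$ gives
$$\lambda_{\min}(C_\theta)\ge-\min(\|C\|,\|C_\theta\|).$$
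Condition (3) involves only the negative curvature of $C_\theta$. In particular, every $\tau>0$ is admissible once $C_\theta\succeq0$. When each player has one variable, (3) reads $\operatorname{tr}M_\theta<0$, so it is then also necessary for $M_\theta$ to be Hurwitz.

## 4 Conclusion

At a DSE, each eigenvalue of the linearized $\tau$-GDA or Asymptotic $\tau$-SGA dynamics obeys the characteristic equation of a scalar game. The known thresholds and rates follow from this one fact, and the manifold enters only through a first-order expansion. As in Zhang (2025), the theorems concern deterministic gradients and the asymptotic variant of $\tau$-SGA. We do not treat the variant in which both players are adjusted.

## Appendix A. Proof of Theorem 3.1

Use normal coordinates $z$ centered at $p^*$. For small $z$ the distance to $p^*$ is $|z|$, and all sufficiently small balls about $p^*$ are geodesically convex (do Carmo, 1992, Chapter 3).

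Let $\rho=\rho(J)$ and $r=\rho+\epsilon/2$. Since $\|J^j\|^{1/j}\to\rho<r$, the series
$$N(z)=\sum_{j\ge0}r^{-j}|J^jz|$$
defines a norm. It satisfies $N(Jz)\le rN(z)$ and $|z|\le N(z)\le K_0|z|$ for some $K_0$.

As $\mathbf T(z)=Jz+o(|z|)$, we have $N(\mathbf T(z))\le(\rho+\epsilon)N(z)$ on a small open $N$-ball $U$ about $0$. Thus $U$ is invariant, it contains a convex geodesic ball, and orbits in $U$ satisfy $d(t)\le K_0(\rho+\epsilon)^td(0)$. Take $K=K_0/(\rho+\epsilon)$. $\square$

## Appendix B. Proof of Theorems 3.2 and 3.4

It suffices to prove Theorem 3.4.

### B.1 Jacobian matrix

Take normal coordinates $u$ at $x^*$ and $v$ at $y^*$, and let $z=(u,v)$. The metric matrices $g_1(u)$ and $g_2(v)$ equal $I$ at the origin, where the coordinate Hessian of $f$ is $\begin{pmatrix}C&B\\B^\top&-A\end{pmatrix}$. Since $f\in C^2$ and the origin is critical,
$$\delta=g_1^{-1}\partial_uf=Cu+Bv+o(|z|),\qquad \eta=g_2^{-1}\partial_vf=B^\top u-Av+o(|z|),\qquad \tilde B=B+o(1).$$
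Substituting in (1) gives $\xi=(\xi_1,\xi_2)=\gamma M_\theta z+o(|z|)$. By the definition of a retraction, $\mathcal R_z(\xi)=z+\xi+o(|z|+|\xi|)$ for $\mathcal R=\mathcal R_1\times\mathcal R_2$. Hence
$$\mathbf T(z)=(I+\gamma M_\theta)z+o(|z|).$$
By Theorem 3.1, it remains to bound $|1-\gamma\lambda|$ for the eigenvalues $\lambda$ of $-M_\theta$.

### B.2 Spectral analysis of $M_\theta$

Put $W=A^{-1}-\theta I$. This matrix commutes with $A$, and it is positive semidefinite because $\theta\le1/\lambda_{\max}(A)$. Moreover,
$$I-\theta A=WA,\qquad S=C_\theta+BWB^\top. \tag{4}$$

**Proposition B.1.** *Every eigenvalue $\lambda$ of $-M_\theta$ satisfies*
$$(\lambda-s)(a-\lambda)=k\lambda,\qquad\text{that is,}\qquad \lambda^2-(a+s-k)\lambda+as=0, \tag{5}$$
*for some real numbers*
$$a\in[\tau\lambda_{\min}(A),\,\tau\lambda_{\max}(A)],\qquad s\in[\lambda_{\min}(S),\,\lambda_{\max}(S)],\qquad 0\le k\le s-\lambda_{\min}(C_\theta).$$

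*Proof.* Let $(u,v)\neq0$ be a complex eigenvector, and set $w=Av-B^\top u$. By (2) and (4), the eigenvalue equations are $Su+BWw=\lambda u$ and $\tau w=\lambda v$. Multiplying the second by $A$ and using $Av=w+B^\top u$, we get
$$(\lambda I-S)u=BWw,\qquad (\tau A-\lambda I)w=\lambda B^\top u. \tag{6}$$

Suppose that $u\ne0$ and $Ww\ne0$. Normalize $|u|=1$ and put
$$n=w^{\mathsf H}Ww>0,\qquad s=u^{\mathsf H}Su,\qquad a=\frac{\tau\,w^{\mathsf H}WAw}{n},\qquad \beta=u^{\mathsf H}BWw .$$
Here $s$ is the Rayleigh quotient of $S$ at $u$, and $a$ is that of $\tau A$ at $W^{1/2}w$. So both lie in the stated intervals. Multiply the two equations (6) on the left by $u^{\mathsf H}$ and $w^{\mathsf H}W$ respectively:
$$\lambda-s=\beta,\qquad (a-\lambda)\,n=\lambda\bar\beta .$$
Their product gives (5) with $k=|\beta|^2/n\ge0$. Cauchy–Schwarz for $W^{1/2}B^\top u$ and $W^{1/2}w$, together with (4), gives
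$$k\le u^{\mathsf H}BWB^\top u=s-u^{\mathsf H}C_\theta u\le s-\lambda_{\min}(C_\theta).$$

In the remaining cases (6) decouples. If $u=0$, then $w=Av\neq0$, so $\lambda$ is an eigenvalue of $\tau A$ and we take $a=\lambda$. If $u\ne0$ and $Ww=0$, then $\lambda$ is an eigenvalue of $S$ and we take $s=\lambda$. In both cases choose the other parameter anywhere in its interval, and take $k=0$, which is allowed since $S\succeq C_\theta$. $\square$

*Proof of Theorem 3.4(1).* The two roots of the real quadratic (5) have product $as>0$ and sum
$$a+s-k\ge\tau\lambda_{\min}(A)+\lambda_{\min}(C_\theta)>0 .$$
So they are both positive, or conjugate with positive real part. Hence $M_\theta$ is Hurwitz. For $0<\gamma<\gamma^\bullet(M_\theta)$,
$$|1-\gamma\lambda|^2=1-\gamma\big(2\operatorname{Re}\lambda-\gamma|\lambda|^2\big)<1. \qquad\square$$

### B.3 Local convergence rate

*Proof of Theorem 3.4(2).* Write $L=L_\theta$ and $\mu=\mu_\theta\le L$. The hypothesis $\tau\lambda_{\min}(A)\ge2L$ implies (3) and $\tau\ge2$. By (4),
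$$\|S\|\le L+\frac{L^2}{\lambda_{\min}(A)}\le L+\frac{\tau L}{2}\le\tau L .$$
The numbers in Proposition B.1 therefore satisfy
$$2L\le a\le\tau L,\qquad \mu\le s\le\tau L,\qquad s-k\ge-L\ge-a/2 .$$
Recall that $\gamma\tau L=1/4$.

If $\lambda$ is real, it is positive by part (1). Then $(\lambda-s)(a-\lambda)=k\lambda\ge0$, so $\lambda$ lies between $s$ and $a$. Thus $\mu\le\lambda\le\tau L$ and
$$0<1-\gamma\lambda\le1-\gamma\mu .$$

If $\lambda$ is not real, the roots of (5) are $\lambda$ and $\bar\lambda$, so
$$|1-\gamma\lambda|^2=1-\gamma(a+s-k)+\gamma^2as\le1-\frac{\gamma a}{2}+\frac{\gamma a}{4}\le1-\frac{\gamma L}{2}\le\Big(1-\frac{\gamma L}{4}\Big)^2 .$$

In both cases $|1-\gamma\lambda|\le1-\gamma\mu/4=1-\mu/(16\tau L)$. $\square$

## Appendix C. Proof of Theorem 3.3

Since $\lambda_{\min}(C)>0$, Theorem 3.2(1) applies for every $\tau>0$.

The rate follows from the standard numerical range estimate. For $\tau=1$, a unit eigenvector $(u,v)$ of $-M_0$ has eigenvalue
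$$\lambda=u^{\mathsf H}Cu+v^{\mathsf H}Av+2i\operatorname{Im}(u^{\mathsf H}Bv).$$
Hence $\bar\mu\le\operatorname{Re}\lambda\le L_0$ and $|\operatorname{Im}\lambda|\le 2L_0|u||v|\le L_0$. With $\gamma=\bar\mu/(2L_0^2)$,
$$|1-\gamma\lambda|^2\le1-2\gamma\bar\mu+2\gamma^2L_0^2=1-\frac{\bar\mu^2}{2L_0^2}\le\Big(1-\frac{\bar\mu^2}{4L_0^2}\Big)^2 . \qquad\square$$
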